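# The Price of Transparency in Adversarial Task Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

In adversarial task assignment, an attacker sees which of $n$ workers hold which tasks, and then disables $\tau$ workers. A defender who could randomize and hide the outcome may do arbitrarily better. We ask how many extra tasks per worker let a single visible assignment earn a $1-\varepsilon$ fraction of the utility of a given secret policy.

Suppose that a task is completed when one of its surviving workers succeeds, and that proficiencies are at least $1/2$. Let $L=\ln\frac{n}{\varepsilon(n-\tau)}$. When the attack size is known, or tasks are homogeneous, we show that $O(L/\varepsilon)$ extra tasks suffice, whatever the capacities and the number of tasks. When tasks are heterogeneous and $\tau$ is only an upper bound on the attack size, $O(L^2/\varepsilon)$ suffice. Both bounds are tight up to absolute constants when $\varepsilon$ is small and at most an $\varepsilon^{16}$ fraction of the workers survive the largest attack. Tightness of the first bound also assumes at least $L/\varepsilon^2$ survivors.

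## 1 Introduction

Tasks in distributed computing and crowdsourcing are often entrusted to workers who can be attacked. Hajaj and Vorobeychik [1] model this as a game in which a defender assigns tasks, possibly to several workers each, and an attacker inspects the assignment before choosing whom to disable. In most security games, by contrast, the attacker learns only the defender's mixed strategy.

Measured in utility, the difference can be unbounded. Consider one task of unit utility, $n$ perfect workers, a budget of one assignment, and an attack on one worker. Every visible assignment earns zero, while a secretly chosen worker earns $1-1/n$. However, one more copy of the task closes the gap. We therefore measure the difference in *work*: how many extra tasks must each worker accept so that the defender no longer needs secrecy?

Our analysis starts with homogeneous tasks. We give a procedure that converts any secret policy, however it correlates the workers, into one visible assignment. Under the assumptions in the abstract, $O(L/\varepsilon)$ extra tasks per worker retain a $1-\varepsilon$ fraction of the utility under every attack on at most $\tau$ workers. If the attacker is limited to, say, 99% of the workers, the extra load depends only on $\varepsilon$.

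We then consider heterogeneous tasks, where it matters what the defender knows. If the attack size is known, the same bound holds for arbitrary utilities. If it is not, the cost rises to $O(L^2/\varepsilon)$. Our main lower bound shows that this is optimal for small $\varepsilon$ and $n/(n-\tau)\ge\varepsilon^{-16}$. Finally, we extend the upper bounds, with a worse dependence on $\varepsilon$, to optimally weighted majority voting when proficiencies are bounded away from $1/2$.

**Related Work.** For heterogeneous tasks with replication, [1] gives a heuristic without a performance guarantee. An earlier version [2] compares secret and visible assignments experimentally, with one attacked worker and one worker per task. Constantinescu and Wattenhofer [3] compute optimal randomized and deterministic selections of agents, some of whom are corrupted. Placement against worst-case failures is studied in [4, 5], and [4] compares designed placements with random ones. We know of no earlier bound on the load needed to replace an arbitrary secret policy. Paying for a handicap with extra resources is an idea familiar from Sleator and Tarjan [6].

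The closest mathematical work is that of Radhakrishnan and Ta-Shma [7]. Their tight bounds for dispersers treat the case in which workers are perfect, tasks are identical, and nearly all tasks must be completed. Proposition 3 below is their lower-bound argument in our setting, and the last step of our algorithm is the usual random disperser.

They also sum over scales to show that depth-two superconcentrators need $\Theta(n\log^2 n/\log\log n)$ edges (see also [8]), and we borrow the idea of summing over scales. Our lower bound, however, concerns a small excess over a large base load, and uses scales only a constant factor apart. It requires a different attack and loses no $\log\log$ factor.

## 2 Model

There is a set $W$ of $n$ workers with proficiencies $p_w\in(0,1]$, and there are $m$ tasks with utilities $u_1\ge\dots\ge u_m>0$. We write $u(Z)$ for the total utility of a set $Z$ of tasks. An assignment $s$ gives each task $t$ a team $W_t\subseteq W$. The *load* $\ell_w(s)$ is the number of teams containing $w$.

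The attacker disables a set $A\subseteq W$. Until Proposition 5, a task is completed if one of its surviving workers succeeds, so
$$u_{def}(s,A)=\sum_t u_t\Big(1-\prod_{w\in W_t\setminus A}(1-p_w)\Big).$$

A *secret policy* $\sigma$ is a distribution over assignments, and $\ell_w(\sigma)$ and $u_{def}(\sigma,A)$ denote expectations. For an assignment or a policy, let
$$\mathrm{val}_\tau(\cdot)=\min_{|A|=\tau}u_{def}(\cdot,A).$$
Thus the attacker knows a policy but not its realization.

The *overhead* of $s$ over $\sigma$ is $\max_w(\ell_w(s)-\ell_w(\sigma))$. If $\sigma$ respects capacities $c_w$ and a budget of $B$ worker–task pairs, an assignment with overhead $\Delta$ respects capacities $c_w+\Delta$ and budget $B+n\Delta$. We do not need the assumption $B\le m$ of [1]. Our hard instances can be made to satisfy it by adding worthless tasks.

Fix $\tau<n$ and $0<\varepsilon\le1/12$. Let $\kappa$ be the sum of the $n-\tau$ smallest proficiencies, and from now on set
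$$\rho=\frac{n}{\max\{1,\kappa\}},\qquad L=\ln\frac{\rho}{\varepsilon}.$$
We always have $\rho\le n$. If all $p_w\ge1/2$, then $\rho$ is within a factor of two of $n/(n-\tau)$, and for perfect workers the two are equal. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

We use the following form of the Chernoff bound. If $X$ is a sum of independent variables in $[0,M]$ with $\mathbb EX\ge\mu$, then for $0<\delta<1$ and $\gamma>0$,
$$\Pr[X<(1-\delta)\mu-M\gamma/\delta]\le e^{-\gamma}.\tag{1}$$
It follows by applying Markov's inequality to $e^{-\delta X/M}$.

## 3 Homogeneous tasks

We first establish two facts that hold for arbitrary utilities. The first lets us reason about perfect workers.

A set $S$ of workers *covers* $t$ if $S\cap W_t\neq\emptyset$. Let $f_s(S)$ be the utility of the tasks that $S$ covers, and let $F(S)=\mathbb E_{s\sim\sigma}f_s(S)$. Let $R_A$ contain each $w\notin A$ independently with probability $p_w$. By linearity,
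$$u_{def}(s,A)=\mathbb Ef_s(R_A),\qquad u_{def}(\sigma,A)=\mathbb EF(R_A).$$

Set $k=\lceil\kappa/2\rceil$ if $\kappa\ge16\ln(1/\varepsilon)$, and $k=1$ otherwise. In both cases $n/k\le16\rho/\varepsilon$. Call $S$ *large* if $|S|\ge k$. Put $\lambda=\ln(10en/k)=O(L)$ and $\beta=\lambda/\varepsilon$. Since $\binom nj\le(en/k)^j$ for $j\ge k$,
$$\sum_{S\text{ large}}e^{-\lambda|S|}\le\sum_{j\ge1}10^{-j}=\frac19.\tag{2}$$

**Proposition 1.** *If $|A|\le\tau$, then $\mathbb E\big[F(R_A)\,\mathbb 1\{R_A\text{ is large}\}\big]\ge(1-\varepsilon)\,u_{def}(\sigma,A)$.*

*Proof.* If $k=1$, this holds because $F(\emptyset)=0$. Otherwise, we have $\mathbb E|R_A|\ge\kappa$, and (1) with $\delta=1/4$ and $\gamma=\kappa/16$ shows that $R_A$ is large with probability at least $1-\varepsilon$. Both $F$ and the indicator are increasing functions of independent variables, so they are nonnegatively correlated by Harris's inequality [9]. ∎

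Algorithm 1 samples the policy separately for each task and adds random backup workers at rates $b_t$. It then relieves overloaded workers and protects the tasks that they give up. Our first three upper bounds differ only in the choice of rates.

---

**Algorithm 1: Visible assignment**

**input:** a policy $\sigma$ and rates $b_t\ge0$, with $b=\sum_tb_t$

1. Independently for each task $t$, sample an assignment from $\sigma$ and copy its team for $t$. With probability $\varepsilon$, empty this team.
2. Add each worker to each team $W_t$ independently with probability $1-e^{-b_t}$. Call the result the *draft*.
3. Let $a=\varepsilon^{-1}\ln\frac{9n}{k\varepsilon}$. Each worker $w$ drops arbitrary tasks until its load is at most $\lceil\ell_w(\sigma)+2b+a\rceil$.
4. Let $P$ consist of all dropped tasks and all tasks $t\le k$. Each worker draws $D=\lceil(\lambda+\ln4)/\varepsilon\rceil$ independent tasks from $P$, with probabilities proportional to utility, and joins their teams.

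**return** the resulting assignment $s$

---

Let $U=\sum_{t\le k}u_t$, and let $X_t(S)$ indicate that $S$ covers $t$ in the draft. For fixed $S$ these variables are independent, and
$$\Pr[X_t(S)=0]=(1-q_t)e^{-|S|b_t},\qquad q_t=(1-\varepsilon)\Pr_\sigma[S\text{ covers }t].\tag{3}$$

**Proposition 2.** *The output has overhead at most $2b+O(L/\varepsilon)$. With probability at least $7/9$, every large $S$ satisfies*
$$f_s(S)\ge(1-\varepsilon)\Big(U+\sum_{t>k}u_tX_t(S)\Big).$$

*Proof.* The overhead is at most $2b+a+1+D$, which gives the first claim.

The draft load $\ell'_w$ is a sum of independent indicators with mean at most $(1-\varepsilon)\ell_w(\sigma)+b$. Since $e^\varepsilon-1\le\varepsilon/(1-\varepsilon)$, we have $\mathbb Ee^{\varepsilon\ell'_w}\le e^{\varepsilon(\ell_w(\sigma)+2b)}$. As $\max\{y,0\}\le e^{\varepsilon y}/\varepsilon$, worker $w$ drops at most $e^{-\varepsilon a}/\varepsilon=k/(9n)$ tasks in expectation. Hence, with probability at least $8/9$, at most $k$ tasks are dropped and $|P|\le2k$.

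Condition on such an outcome. A fixed $S$ misses all of a fixed set $Z\subseteq P$ with $u(Z)>\varepsilon u(P)$ with probability at most $e^{-\varepsilon D|S|}$. If $S$ is large, there are at most $4^{|S|}$ choices of $Z$. By (2), with probability at least $8/9$ every large $S$ covers utility at least $(1-\varepsilon)u(P)$ within $P$. Tasks outside $P$ keep their draft teams, and the claim follows. ∎

**Theorem 1.** *Suppose that all tasks have equal utility. For every policy $\sigma$ there is an assignment $s$ with overhead $O(L/\varepsilon)$ such that $u_{def}(s,A)\ge(1-\varepsilon)u_{def}(\sigma,A)$ whenever $|A|\le\tau$.*

*Proof.* Let $u_t=1$ and take $b_t=\beta/m$. Fix a large $S$. Let $q$ be the average of the $q_t$, and let $x=|S|\beta/m$. We bound the probability that $\sum_tX_t(S)<(1-\varepsilon)qm$, and may assume that $q>0$.

The uncovered fraction of the draft has mean $z=(1-q)e^{-x}$. By Hoeffding's inequality [10], it exceeds $\alpha=1-(1-\varepsilon)q$ with probability at most $e^{-m\,\mathrm{KL}(\alpha\|z)}$, where KL is the binary relative entropy. As a function of $x\ge0$,
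$$\frac{d}{dx}\mathrm{KL}(\alpha\|z)=1-\frac{1-\alpha}{1-z}\ge\varepsilon,$$
because $1-z\ge q$. The probability is therefore at most $e^{-m\varepsilon x}=e^{-\lambda|S|}$.

By (2) and Proposition 2, with probability at least $2/3$ all large sets satisfy $f_s(S)\ge(1-\varepsilon)^3F(S)$. Proposition 1 gives the theorem with factor $(1-\varepsilon)^4$. Running the argument with $\varepsilon/4$ completes the proof. ∎

The disperser argument of [7] gives a matching bound when $\rho\ge1/\varepsilon$ and enough workers survive. It applies even if only attacks of size exactly $\tau$ matter.

**Proposition 3.** *Suppose that workers are perfect, $\rho\ge8$, and $n-\tau\ge\varepsilon^{-2}\ln\rho$. There are homogeneous tasks and a policy $\sigma$ with unit loads such that every $s$ with $\mathrm{val}_\tau(s)\ge(1-\varepsilon)\mathrm{val}_\tau(\sigma)$ has average load at least $\ln(\rho/2)/(24\varepsilon)$.*

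*Proof.* Let $r=n-\tau$ and $m=\lfloor\varepsilon r\rfloor\ge1/\varepsilon$. Let each worker independently pick one uniformly random task. Then $\mathrm{val}_\tau(\sigma)\ge(1-e^{-r/m})m\ge(1-\varepsilon)m$. So under $s$, any $r$ workers cover at least $(1-2\varepsilon)m$ tasks.

Let $\bar\ell$ be the average load. If $\bar\ell>m/4$, the claim holds. Otherwise, choose a uniformly random set $Z$ of $\lfloor2\varepsilon m\rfloor+1\le3\varepsilon m$ tasks. At least $n/2$ workers have load at most $2\bar\ell\le m/2$. Each of them avoids $Z$ with probability at least $(1-6\varepsilon)^{2\bar\ell}\ge e^{-24\varepsilon\bar\ell}$. Fewer than $r$ workers can avoid $Z$, so $(n/2)e^{-24\varepsilon\bar\ell}<r$. ∎

## 4 Heterogeneous tasks

With unequal utilities, uniform backup rates may be wasted on tasks of little value. We instead back up only the most valuable tasks. The surplus created on these pays for the sampling error on all the others.

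Fix $V\ge0$ and an integer $I\ge0$, and let $V_i=2^i(U+V)$ for $0\le i\le I$. Let $H_i$ be the shortest initial segment of the tasks $k+1,\dots,m$ with utility at least $V_i$. If there is none, let $H_i$ contain all these tasks. Each of them has utility at most $U$, so $u(H_i)\le2V_i$. We use the rates
$$b_t=\sum_{i:\,t\in H_i}\frac{\beta u_t}{V_i},\qquad\text{for which }b\le2\beta(I+1).\tag{4}$$
For a set $S$, let $Q(S)=\sum_{t>k}u_tq_t$, with $q_t$ as in (3). Note that $U+Q(S)\ge(1-\varepsilon)F(S)$.

**Proposition 4.** *With the rates (4), each fixed large $S$ satisfies, with probability at least $1-e^{-\lambda|S|}$,*
$$\sum_{t>k}u_tX_t(S)\ge(1-2\varepsilon)\min\{Q(S),V_I\}-\varepsilon V_0.$$

*Proof.* All tasks in this proof have $t>k$. Let $Q'=\min\{Q(S),V_I\}$, and choose $0\le q'_t\le q_t$ with $\sum_tu_tq'_t=Q'$. Let $i$ be the least index with $V_i\ge Q'$. Then $V_i\le V_0+2Q'$ and $u(H_i)\ge Q'$.

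Write $X_t=X_t(S)$, $x_t=|S|\beta u_t/V_i$, and $\phi_t=1-e^{-x_t}$. For $t\in H_i$, equation (3) gives
$$\mathbb Ee^{-x_tX_t}\le e^{-x_t}\big(1+(1-q'_t)\phi_t\big)\le\exp\big(-q'_tx_t-(1-q'_t)(x_t-\phi_t)\big).$$
For $t\notin H_i$, it gives
$$\mathbb Ee^{-x_tX_t}\le1-q'_t\phi_t\le\exp\big(-q'_tx_t+q'_t(x_t-\phi_t)\big).$$

The function $(x-1+e^{-x})/x$ is increasing, and $H_i$ contains the most valuable tasks. Hence there is $\gamma\ge0$ with $x_t-\phi_t\ge\gamma u_t$ on $H_i$ and $x_t-\phi_t\le\gamma u_t$ elsewhere. The terms involving $x_t-\phi_t$ therefore sum to at most
$$\gamma\Big(\sum_{t\notin H_i}q'_tu_t-\sum_{t\in H_i}(1-q'_t)u_t\Big)=\gamma\big(Q'-u(H_i)\big)\le0.$$
By independence, $\mathbb E\exp\big(\sum_tx_t(q'_t-X_t)\big)\le1$. Markov's inequality shows that $\sum_tu_tX_t<Q'-\varepsilon V_i$ has probability at most $e^{-\varepsilon\beta|S|}=e^{-\lambda|S|}$. The bound $V_i\le V_0+2Q'$ finishes the proof. ∎

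We first apply this to the game of [1], in which the attack size is known. Let $p_{\min}=\min_wp_w$.

**Theorem 2.** *For every policy $\sigma$ there is an assignment $s$ with overhead $O\big(\varepsilon^{-1}L\log(2/p_{\min})\big)$ and $\mathrm{val}_\tau(s)\ge(1-\varepsilon)\mathrm{val}_\tau(\sigma)$. In particular, overhead $O(L/\varepsilon)$ suffices when $p_{\min}\ge1/2$.*

*Proof.* Let $V=\mathrm{val}_\tau(\sigma)$, which we may assume is positive, and let $I=\lceil\log_2(1/p_{\min})\rceil$. By (2) and Propositions 2 and 4, with probability at least $2/3$ every large $S$ satisfies
$$\begin{aligned}f_s(S)&\ge(1-\varepsilon)\big[(1-\varepsilon)U+(1-2\varepsilon)\min\{Q(S),V_I\}-\varepsilon V\big]\\&\ge(1-4\varepsilon)\min\{F(S),V_I\}-\varepsilon V.\end{aligned}$$

Let $|A|=\tau$ and $\theta=V/u_{def}(\sigma,A)\le1$. A task with a surviving worker is completed with probability at least $p_{\min}$, so $u_{def}(\sigma,A)\ge p_{\min}F(W\setminus A)$. Consequently $\theta F(R_A)\le V/p_{\min}\le V_I$, and so $\min\{F(R_A),V_I\}\ge\theta F(R_A)$. By Proposition 1,
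$$u_{def}(s,A)\ge(1-4\varepsilon)(1-\varepsilon)V-\varepsilon V\ge(1-6\varepsilon)V.$$
Now replace $\varepsilon$ by $\varepsilon/6$. ∎

It follows that secrecy has little value once capacities are moderately large. Let $\Delta$ be the overhead bound of Theorem 2, and suppose that all $c_w\ge\Delta/\varepsilon$ and $B\ge n\Delta/\varepsilon$. Apply the theorem to an optimal secret policy, modified to assign nothing with probability $\varepsilon$. The result respects the *original* capacities and budget, and earns at least a $1-2\varepsilon$ fraction of the optimal secret value.

Next, we let the attack size be unknown.

**Theorem 3.** *For arbitrary utilities and proficiencies, and every policy $\sigma$, there is an assignment $s$ with overhead $O(L^2/\varepsilon)$ such that $u_{def}(s,A)\ge(1-\varepsilon)u_{def}(\sigma,A)$ whenever $|A|\le\tau$.*

*Proof.* Take $V=0$ and $I=\lceil\log_2(\lambda n/(k\varepsilon^2))\rceil=O(L)$. We claim that each large $S$ satisfies
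$$\sum_{t>k}u_tX_t(S)\ge(1-2\varepsilon)Q(S)-\varepsilon U$$
with probability at least $1-e^{-\lambda|S|}$. If $Q(S)\le V_I$, this is Proposition 4. Otherwise, apply (1) with $M=U/k$, $\delta=\varepsilon$ and $\gamma=\lambda|S|$, and note that $M\gamma/\delta\le\varepsilon V_I\le\varepsilon Q(S)$.

By (2) and Proposition 2, with probability at least $2/3$ all large sets satisfy $f_s(S)\ge(1-4\varepsilon)F(S)$. Apply Proposition 1 and replace $\varepsilon$ by $\varepsilon/5$. ∎

We now show that the second logarithm is necessary. This is so even if we count only the average load, and compare only the worst attack of each size.

**Theorem 4.** *There is an absolute constant $\varepsilon_0>0$ with the following property. Suppose that workers are perfect, $\varepsilon\le\varepsilon_0$, and $\rho=n/(n-\tau)\ge\varepsilon^{-16}$. Then there are tasks and a policy $\sigma$ such that, for every assignment $s$ with*
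$$\mathrm{val}_{\tau'}(s)\ge(1-\varepsilon)\mathrm{val}_{\tau'}(\sigma)\quad\text{for all }\tau'\le\tau,$$
*the average load of $s$ exceeds that of $\sigma$ by $\Omega(L^2/\varepsilon)$.*

The instance has $\Theta(L)$ tiers of tasks, each matched to one attack size. The attacker chooses the survivors in two rounds, so that those of the second round tend to duplicate the work of the first. The utilities are tuned so that moving load between tiers gives the defender no net gain.

*Proof.* Throughout, $\varepsilon_0$ is sufficiently small, and hence $\rho$ is sufficiently large.

**The instance.** Set
$$\eta=10^4\varepsilon,\quad d=\Big\lfloor\frac{\ln\rho}{10^5\eta^2}\Big\rfloor,\quad J=\Big\lfloor\frac{\log_4\rho}{4}\Big\rfloor,\quad K=\lceil(n-\tau)\rho^{1/4}\rceil,\quad N_j=4^jK.$$
Then $\eta\le1$ and $\rho^{1/4}\le N_j\le2n\rho^{-1/2}$ for $1\le j\le J$. Tier $j$ has $dN_j$ tasks, each of utility
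$$v_j=\Big(\sum_{i=1}^J2^ie^{-2N_i/N_j}\Big)^{-1}.\tag{5}$$
We have $\sum_{h\in\mathbb Z}2^he^{-4^h}<2$. Together with the term $i=j$, this gives $2^{-j}/2\le v_j\le8\cdot2^{-j}$. Let $j(t)$ denote the tier of task $t$.

Under $\sigma$, each worker independently takes a uniformly random set of $d$ tasks from each tier, so its load is $Jd$. Then $F(S)\ge G(|S|)$, where
$$G(x)=\sum_tu_t\big(1-e^{-x/N_{j(t)}}\big).$$
The function $G$ is increasing and concave, with $G(0)=0$, and
$$G(2N_i)\le\sum_{j\le i}dN_jv_j+\sum_{j>i}2dN_iv_j\le32\,dK2^i.\tag{6}$$

Let $s$ satisfy the hypothesis. Then $f_s(S)\ge(1-\varepsilon)G(|S|)$ whenever $|S|\ge n-\tau$. We show that the average load of $s$ is at least $(1+\varepsilon)Jd$. This suffices because $\varepsilon Jd=\Omega(L^2/\varepsilon)$.

We may assume that the average load is at most $2Jd$. Delete all workers with load above $4Jd$. This leaves $n'\ge n/2$ workers and does not raise the average. From now on, teams contain only these workers. Let $x_t=|W_t|/n'$, so that their average load is $\bar\ell=\sum_tx_t$.

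Define $\zeta_i=\sum_tu_tx_te^{-N_i/N_{j(t)}}$. The bounds following (5) give $\sum_i2^i\zeta_i\le16\bar\ell\le32Jd$. Call $i$ *ordinary* if $2^i\zeta_i\le64d$. At least $J/2$ indices are ordinary.

**The attack.** Fix $i\in\{1,\dots,J\}$, and write
$$N=N_i,\qquad y_t=Nx_t,\qquad y_t^*=N/N_{j(t)},\qquad\omega_t=u_te^{-y_t^*}.$$
If $i$ is ordinary, *mark* the tasks of tier $i$ with $1/2\le y_t\le3/2$. Otherwise mark nothing. Let $\eta_t=\eta$ for marked tasks and $\eta_t=0$ for the rest. Put
$$z_w=\sum_{t:\,w\in W_t}\omega_te^{-(1+\eta_t)y_t}.$$
The average $\bar z$ of the $z_w$ is at most $\zeta_i$. Call $w$ *light* if $z_w\le2\bar z$. There are $n_1\ge n/4$ light workers, and the average of $z_w$ over them is at most $\bar z$.

Each marked task of $w$ contributes at least $e^{-4}2^{-i}/2$ to $z_w$. So a light worker holds at most $256e^4d\le14000d$ marked tasks. If $\Gamma_w$ is the union of the teams of these tasks, then
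$$N|\Gamma_w|/n'\le21000d.\tag{7}$$

Choose a uniformly random light worker $w^\circ$, and draw workers in two rounds.

1. Each worker is drawn an independent Poisson number of times. The mean is $(1+\eta)N/n'$ for workers in $\Gamma_{w^\circ}$ and $N/n'$ for the others.
2. Let $\nu$ be the conditional distribution of $w^\circ$ given the counts of the first round. Each worker $w$ is drawn a further independent Poisson number of times, with mean $N\nu_w$.

The survivors $S$ are the workers drawn at least once.

**About $2N$ workers survive.** Let $\mathbb P_0$ be the law of independent Poisson counts, all of mean $N/n'$. For light $w$, let $\Lambda_w$ be the density, with respect to $\mathbb P_0$, of the first round given $w^\circ=w$. A direct calculation and (7) give
$$\mathbb E_0\Lambda_w^2=\exp(\eta^2N|\Gamma_w|/n')\le\rho^{1/4}.$$
The first round has density $\sum_w\Lambda_w/n_1$, and $\nu_w=\Lambda_w/\sum_{w'}\Lambda_{w'}$. Therefore
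$$\mathbb E\|\nu\|_2=\frac1{n_1}\,\mathbb E_0\Big[\Big(\sum_w\Lambda_w^2\Big)^{1/2}\Big]\le\Big(\frac{\rho^{1/4}}{n_1}\Big)^{1/2}.$$

A Poisson count of mean $\mu$ produces $\mu-1+e^{-\mu}\le\min\{\mu^2,\mu^{3/2}\}$ repeated draws in expectation. We bound three kinds of repetition in expectation.

- Within the first round, there are at most $4N^2/n'$.
- Within the second round, there are at most $N^{3/2}\,\mathbb E\sum_w\nu_w^{3/2}\le N^{3/2}\,\mathbb E\|\nu\|_2$, by Cauchy–Schwarz.
- The number of second-round draws that hit a first-round worker is $N\Pr[w^\circ\text{ is drawn in the first round}]\le2N^2/n'$.

Each bound is $O(N\rho^{-1/8})$. The total number of draws stochastically dominates a Poisson variable of mean $2N$. Hence
$$\mathbb E(2N-|S|)_+\le\sqrt{2N}+O(N\rho^{-1/8})=O(N\rho^{-1/8})\le\varepsilon N.$$

Every set $S$ satisfies
$$f_s(S)\ge(1-\varepsilon)G(2N)\Big(1-\frac{(2N-|S|)_+}{N}\Big).$$
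For $|S|\ge N$ this follows from the hypothesis and the concavity of $G$. For $|S|<N$ the right side is negative. Thus $\mathbb Ef_s(S)\ge(1-2\varepsilon)G(2N)$. By (6), the expected uncovered utility $\Psi$ satisfies
$$\Psi\le\sum_tu_te^{-2y_t^*}+64\varepsilon dK2^i.\tag{8}$$

**The survivors duplicate work.** Let $Y_t$ indicate that the first round misses $W_t$. Conditioning on the first round and using $e^{-y}\ge e^{-y^*}(1+y^*-y)$, we get
$$\Psi=\mathbb E\sum_tu_tY_te^{-N\nu(W_t)}\ge\sum_t\omega_t(1+y_t^*)\,\mathbb EY_t-N\sum_t\omega_t\,\mathbb E[Y_t\nu(W_t)].$$

For the first sum, view the first round as a sample from $\mathbb P_0$ together with extra draws. By (7), there are $O(d)$ extra draws in expectation. Each covers at most $4Jd$ tasks, and $\omega_t(1+y_t^*)\le u_t\le4$. So the first sum is at least
$$\sum_t\omega_t(1+y_t^*)e^{-y_t}-O(Jd^2).$$
The error is at most $\varepsilon dK$, since $Jd/(\varepsilon K)=O(\rho^{-1/16}\ln^2\rho)$.

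For the second sum, the definition of $\nu$ gives $\mathbb E[Y_t\nu(W_t)]=\mathbb E[Y_t\mathbb 1\{w^\circ\in W_t\}]$. Given any value of $w^\circ$ in $W_t$, the probability that $Y_t=1$ is at most $e^{-(1+\eta_t)y_t}$. Hence
$$N\sum_t\omega_t\,\mathbb E[Y_t\nu(W_t)]\le N\,\mathbb Ez_{w^\circ}\le N\bar z=\sum_t\omega_ty_te^{-(1+\eta_t)y_t}.$$

With $\delta_t=y_t-y_t^*$, these bounds combine to give
$$\Psi\ge\sum_tu_te^{-2y_t^*}e^{-\delta_t}(1-\delta_t)+\sum_{t\text{ marked}}\omega_ty_te^{-y_t}(1-e^{-\eta y_t})-\varepsilon dK.$$
For all real $\delta$,
$$e^{-\delta}(1-\delta)\ge1-2\delta+\min\{\delta^2,1\}.$$
Indeed, the left side is at least $(1-\delta)^2$ when $\delta\le1$, and at least $1-\delta$ when $\delta>1$.

Suppose that $i$ is ordinary. Tasks of tier $i$ have $y_t^*=1$. An unmarked one has $|\delta_t|>1/2$, so its term $\min\{\delta_t^2,1\}$ contributes at least $v_ie^{-2}/4\ge\eta v_i/30$. A marked one contributes at least $v_ie^{-1}\cdot0.3\cdot\eta/3\ge\eta v_i/30$ to the sum over marked tasks. The whole tier therefore contributes at least $\eta dK2^i/60$.

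Comparing with (8), we obtain for every $i$
$$2\sum_tu_te^{-2y_t^*}\delta_t\ge dK2^i\Big(\frac{\eta}{60}\,\mathbb 1\{i\text{ is ordinary}\}-65\varepsilon\Big).\tag{9}$$

**Summing over attack sizes.** In (9) we have $\delta_t=4^iK(x_t-1/N_{j(t)})$. Divide (9) by $K2^i$ and sum over $i$. By (5), the coefficient of each $x_t-1/N_{j(t)}$ is exactly $2$. Since $\sum_t1/N_{j(t)}=Jd$,
$$2(\bar\ell-Jd)\ge Jd\Big(\frac{\eta}{120}-65\varepsilon\Big)\ge2\varepsilon Jd.\qquad∎$$

Finally, we consider other ways of combining the workers' answers. Suppose that a task with surviving team $X$ succeeds with probability $g(X)$, so that $u_{def}(s,A)=\sum_tu_t\,g(W_t\setminus A)$. Assume that $g$ is monotone and that $g(X)\ge1-\varepsilon$ whenever $|X|\ge h$.

This includes optimally weighted majority voting, when binary labels are equally likely, errors are independent, attacked workers are silent, and all $p_w\ge1/2+\xi$ for some $\xi>0$. That rule is the Bayes rule, so it is monotone, and Hoeffding's inequality allows $h=\lceil\ln(1/\varepsilon)/(2\xi^2)\rceil$. Our lower bounds use perfect workers, so they apply to voting unchanged, provided that an unanswered task earns nothing.

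**Proposition 5.** *For such a rule $g$, let $L=\ln\frac{n}{\varepsilon(n-\tau)}$. For every policy $\sigma$, some assignment $s$ with overhead $O(h^2L/\varepsilon^3)$ satisfies $u_{def}(s,A)\ge(1-\varepsilon)^4u_{def}(\sigma,A)$ for all $|A|=\tau$. Overhead $O(h^2L^2/\varepsilon^3)$ suffices for all $|A|\le\tau$.*

*Proof.* Put $k=n-\tau$, define $\lambda$ and $a$ as before, and run Steps 1–3 with zero rates. We use the single scale $j=k$ for the first claim. For the second we use the $O(L)$ scales $j=k,2k,4k,\dots$ up to $n$. Let $T_j$ be the $\lceil2j\lambda/\varepsilon^2\rceil$ most valuable tasks, or all tasks if there are fewer.

Consider survivors $S$ with $j\le|S|<2j$. Each task outside $T_j$ earns at most $g(S)u(T_j)/|T_j|$. By (1), with probability at least $1-e^{-\lambda|S|}$, these tasks together earn in the draft at least $(1-\varepsilon)^2$ times their expected utility under $\sigma$, minus $\varepsilon g(S)u(T_j)$. By (2) and the proof of Proposition 2, we can fix a draft in which this holds for all relevant $S$ and at most $k$ tasks are dropped.

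Let $P_j$ consist of $T_j$ and the dropped tasks, so that $|P_j|=O(jL/\varepsilon^2)$. If $j<h$, assign every worker to all of $P_j$. Otherwise, let $j'=\lfloor j/h\rfloor$, and let each worker draw $D'$ tasks from $P_j$ as in Step 4. The probability that some $j'$ workers miss more than an $\varepsilon/h$ fraction of $u(P_j)$ is at most
$$\binom n{j'}2^{|P_j|}e^{-\varepsilon D'j'/h}.$$
This is below $1$ for some $D'=O(h^2L/\varepsilon^3)$, so we can fix a successful outcome for each $j$. The set $S$ contains $h$ disjoint groups of $j'$ workers. Thus tasks carrying at least a $1-\varepsilon$ fraction of $u(P_j)$ have at least $h$ surviving workers.

In either case $S$ earns at least $(1-\varepsilon)^2g(S)u(P_j)$ on $P_j$. By monotonicity, its total utility is at least $(1-\varepsilon)^2$ times the sum of $g(S)u(T_j)$ and its draft utility outside $T_j$. Since $\sigma$ earns at most $g(S)u(T_j)$ on $T_j$, the claim follows. ∎

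## 5 Conclusion

We measured the value of hiding an assignment by the extra work needed to replace it. With proficiencies of at least $1/2$, the cost is $O(L/\varepsilon)$ tasks per worker when tasks are homogeneous or the attack size is known. With heterogeneous tasks and an unknown attack size, it is $O(L^2/\varepsilon)$. Both orders are optimal for small $\varepsilon$ and the strong attacks specified above.

We have not determined the optimal dependence on $\varepsilon$ against weak attacks or under majority voting. We also do not know whether the factor $\log(2/p_{\min})$ in Theorem 2 can be removed.
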